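# A SHORT PROOF OF THE ZHAO–LI CONVERGENCE THEOREM FOR $P_0$ LCPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Li proved that their regularized non-interior-point algorithm for the $P_0$ linear complementarity problem (LCP) generates bounded iterates whose accumulation points are solutions, provided that a certain boundedness condition holds. We give a short, self-contained proof. It rests on an Euler-type identity, which lets a single bound on the inverse Jacobian control both the iterates and the Newton directions. The proof also shows that the path parameter of a nonterminating run tends to zero for every $P_0$ LCP. From this we obtain short proofs of the companion result for solvable $P_*$ LCPs, under the original parameter restrictions, and of superlinear convergence of the pairs $(x^k,y^k)$ to a nondegenerate accumulation point, under weaker parameter restrictions. An example shows that this Q-superlinear rate need not hold for $x^k$ alone.

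**Key words.** linear complementarity problem, non-interior-point algorithm, $P_0$ matrix, regularized central path, Euler identity

**AMS subject classifications.** 90C33, 65K05

## 1. Introduction.

Given $M\in R^{n\times n}$ and $d\in R^n$, the linear complementarity problem (LCP) asks for a pair $(x,y)$ with

$$x\ge 0,\quad y=Mx+d\ge 0,\quad x^Ty=0.$$

The matrix $M$ is a $P_0$ matrix (see [6]) if every $u\neq0$ has an index $i$ with $u_i\ne0$ and $u_i(Mu)_i\ge0$. It is a $P_*$ matrix if, for some $\tau\ge0$,

$$\sum_{i=1}^n u_i(Mu)_i+\tau\sum_{i=1}^n\max\{u_i(Mu)_i,0\}\ge0\quad\text{for all }u\in R^n. \tag{1.1}$$

In particular, $P_*$ matrices are $P_0$ matrices.

Non-interior-point methods for LCPs go back to Chen and Harker [3] and Kanzow [13]. Burke and Xu [1, 2] analyzed such methods through a neighborhood of the central path and uniform lower bounds on the steplengths, and Hotta and Yoshise [9] studied a related trajectory. To reach problems with no strictly feasible point, Zhao and Li added a Tikhonov term to the path [17] and designed an algorithm that follows it [18]. Their main theorem [18, Theorems 3.1 and 3.2] gives global convergence for $P_0$ LCPs under Condition 2.1 below.

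Different regularized methods were studied by Sun [16], Huang, Qi, and Sun [10], and Huang and Sun [11]. In [10, 16], accumulation points are shown to be solutions for every $P_0$ problem, and the iterates are shown to be bounded when the solution set is nonempty and bounded. We separate these two questions in the same way. We know of no second proof for the algorithm of [18].

The proof in [18] has three stages. Well-definedness comes from a nonsingularity lemma of [14] and a case analysis of the parameter update. Boundedness comes from a version of a lemma of Ravindran and Gowda [15] on unbounded sequences. Finally, the path parameter is shown to vanish by passing to limits of iterates, directions, and backtracking steplengths.

The purpose of this note is to replace these stages by one estimate for a single iteration. Three points distinguish the resulting proof.

i) The Euler-type identity (2.4) expresses the iterate as the inverse Jacobian applied to a bounded vector. No lemma on unbounded sequences is needed.

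ii) The estimate that makes the algorithm well-defined also drives the parameter to zero. No limits of directions or steplengths are taken, and Condition 2.1 is applied directly at the end.

iii) Since the parameter tends to zero without Condition 2.1, the local analysis needs neither the uniqueness theorems of [8, 12] nor the results of [17], which it uses in [18].

Several ingredients are borrowed. Nonsingularity over a closed box of diagonal matrices is a known property of $P$ matrices (Gabriel and Moré [7]), and Chen and Xiang [5] used the resulting uniform inverse bound to obtain error bounds. The steplength estimate is of the kind used in [1, 2]. The change of variables in section 3 comes from [9, 18]. Everything that we use is proved below.

Section 2 states the algorithm and proves the basic estimate. Section 3 completes the proof of the main theorem. Sections 4 and 5 treat local convergence and $P_*$ LCPs, and section 6 contains the example.

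*Notation:* $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $e=(1,\dots,1)^T$. Powers, roots, quotients, and inequalities of vectors are componentwise. We write $z=(x,y)$, and $X,A,W$ for the diagonal matrices with diagonals $x,a,w$.

## 2. The non-interior-point path-following algorithm.

Fix $p>0$, $q\ge1$, $(a,b,c)\in R^n_{++}\times R^{2n}$, and $\beta>0$. For $\theta\in[0,1]$, put

$$s=\sqrt{(x-y)^2+4(\theta a)^q},\qquad G_\theta(z)=\begin{pmatrix}x+y-s\\ y-(M+\theta^pA^p)x-d\end{pmatrix},$$

$$\mathcal N(\beta,\theta)=\{z:\ \|G_\theta(z)-\theta(b,c)\|\le\beta\theta\}.$$

The first block of $G_0(z)$ is $2\min\{x,y\}$, so the zeros of $G_0$ are exactly the solutions of the LCP. Also,

$$\|G_\theta(z)\|\le\theta\,(\beta+\|(b,c)\|)\quad\text{for } z\in\mathcal N(\beta,\theta). \tag{2.1}$$

The hypothesis and the algorithm of [18] can be written as follows.

CONDITION 2.1. *For every $(a,b,c)\in R^n_{++}\times R^{2n}$ and every $\hat t\ge0$, there is $\theta^*\in(0,1]$ such that the pairs $(x,y)>0$ satisfying*

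$$Xy\le\theta a^q,\qquad \|y-M(x+\tfrac12\theta b)-d-\theta^pA^px-\theta c\|_\infty\le\theta\hat t \tag{2.2}$$

*for some $\theta\in(0,\theta^*]$ form a bounded set.*

ALGORITHM 2.1. Fix $\sigma,\alpha\in(0,1)$ and a tolerance $\varepsilon\ge0$.

*Step 1.* Take $\theta_0\in(0,1)$ and $z^0\in\mathcal N(\beta,\theta_0)$, and put $k=0$.

*Step 2 (Approximate Newton step).* Stop if $\|G_0(z^k)\|\le\varepsilon$. Otherwise compute

$$\hat z=z^k-\nabla G_{\theta_k}(z^k)^{-1}G_0(z^k),$$

and stop if $\|G_0(\hat z)\|\le\varepsilon$. If $\hat z\in\mathcal N(\beta,\theta_k^2)$, put $z^{k+1}=\hat z$ and $\theta_{k+1}=\theta_k^2$, increase $k$ by one, and repeat step 2. If not, continue with step 3.

*Step 3 (Centering step).* Compute $\Delta=-\nabla G_{\theta_k}(z^k)^{-1}[G_{\theta_k}(z^k)-\theta_k(b,c)]$. Put $z^{k+1}=z^k+\lambda_k\Delta$, where $\lambda_k$ is the largest $\lambda\in\{1,\alpha,\alpha^2,\dots\}$ with

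$$\|G_{\theta_k}(z^k+\lambda\Delta)-\theta_k(b,c)\|\le(1-\sigma\lambda)\|G_{\theta_k}(z^k)-\theta_k(b,c)\|.$$

*Step 4 (Parameter reduction).* Put $\theta_{k+1}=(1-\gamma_k)\theta_k$, where $\gamma_k$ is the largest $\gamma\in\{1,\alpha,\alpha^2,\dots\}$ with $z^{k+1}\in\mathcal N(\beta,(1-\gamma)\theta_k)$. Increase $k$ by one and return to step 2.

*Remark 2.1.* As in [18], asymptotic statements concern runs that do not stop. In such a run $\theta_k>0$ for all $k$, because every point of $\mathcal N(\beta,0)$ is a solution.

For $\theta>0$, the Jacobian of $G_\theta$ is

$$\nabla G_\theta(z)=J(w,\theta):=\begin{pmatrix}I-W&I+W\\-(M+\theta^pA^p)&I\end{pmatrix},\qquad w=\frac{x-y}{s}\in[-1,1]^n. \tag{2.3}$$

LEMMA 2.1. *Let $M$ be a $P_0$ matrix and $\bar\theta\in(0,1)$. There are constants $K,\rho>0$ such that*

$$\|\nabla G_\theta(z)^{-1}\|\le K\quad\text{and}\quad\|z\|\le\rho$$

*whenever $\theta\in[\bar\theta,1]$ and $z\in\mathcal N(\beta,\theta)$.*

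*Proof.* Let $w\in[-1,1]^n$ and $\theta>0$, and suppose that $J(w,\theta)(u,v)=0$. The first block gives $u_iv_i\le0$ for all $i$, and the second gives $v=(M+\theta^pA^p)u$. If $u\ne0$, the $P_0$ property yields an index with $u_iv_i\ge\theta^pa_i^pu_i^2>0$, which is impossible. Hence $u=v=0$. Thus $J(w,\theta)^{-1}$ exists and is continuous on the compact set $[-1,1]^n\times[\bar\theta,1]$. Let $K$ bound its norm there.

Now apply the Jacobian to $z$ itself. Since $W(x-y)=(x-y)^2/s=s-4(\theta a)^q/s$, we obtain

$$\nabla G_\theta(z)\,z=G_\theta(z)+(h,d),\qquad\text{where } 0<h:=\frac{4(\theta a)^q}{s}\le2a^{q/2}. \tag{2.4}$$

By (2.1), it follows that $\|z\|\le\rho:=K\big(\beta+\|(b,c)\|+\|(2a^{q/2},d)\|\big)$. □

The next result is the basic estimate.

PROPOSITION 2.1. *Let $M$ be a $P_0$ matrix. Then Algorithm 2.1 is well-defined, $\theta_k$ decreases, and $z^k\in\mathcal N(\beta,\theta_k)$ for all $k$. Moreover, for each $\bar\theta\in(0,1)$ there is $\eta>0$ such that $\gamma_k\ge\eta$ whenever step 4 is performed with $\theta_k\ge\bar\theta$.*

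*Proof.* Fix $\bar\theta$ and take $K,\rho$ from Lemma 2.1. For $\theta>0$, define the smooth map

$$F(\theta,z)=G_\theta(z)/\theta-(b,c),$$

so that $z\in\mathcal N(\beta,\theta)$ means $\|F(\theta,z)\|\le\beta$. Let $L>0$ be a Lipschitz constant for both $F$ and $\nabla_zF$ on the compact convex set $[\bar\theta/2,1]\times\{z:\|z\|\le\rho+K\beta\}$.

Suppose that $\bar\theta\le\theta_k<1$ and $r:=\|F(\theta_k,z^k)\|\le\beta$. By Lemma 2.1, the vectors $\hat z$ and $\Delta$ exist, $\|z^k\|\le\rho$, and $\|\Delta\|\le Kr$. Since $\nabla_zF(\theta_k,z^k)\Delta=-F(\theta_k,z^k)$, Taylor's formula gives

$$\|F(\theta_k,z^k+\lambda\Delta)\|\le(1-\lambda+LK^2\beta\lambda^2)\,r\qquad(0\le\lambda\le1).$$

Every positive $\lambda\le\bar\lambda:=\min\{1,(1-\sigma)/(LK^2\beta)\}$ therefore passes the test in step 3, and so $\lambda_k\ge\alpha\bar\lambda$. Consequently,

$$\|F((1-\gamma)\theta_k,z^{k+1})\|\le(1-\sigma\alpha\bar\lambda)\beta+L\gamma\qquad(0\le\gamma\le\tfrac12).$$

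Every positive $\gamma\le\bar\gamma:=\min\{1/2,\sigma\alpha\bar\lambda\beta/L\}$ therefore passes the test in step 4, and so $\gamma_k\ge\eta:=\alpha\bar\gamma$.

Thus the iteration can be carried out. The tests in steps 2 and 4 ensure that $z^{k+1}\in\mathcal N(\beta,\theta_{k+1})$, and $\theta_{k+1}<\theta_k$ in both cases. Since $\bar\theta$ was arbitrary, induction on $k$ finishes the proof. □

## 3. Global convergence for $P_0$ LCPs.

We begin with the conclusions that need only the $P_0$ property.

THEOREM 3.1. *Let $M$ be a $P_0$ matrix. In every infinite run of Algorithm 2.1,*

$$\theta_k\to0,\qquad \|G_{\theta_k}(z^k)\|\to0, \tag{3.1}$$

*and every accumulation point of $\{z^k\}$ solves the LCP.*

*Proof.* If $\theta_k\ge\bar\theta>0$ for all $k$, then Proposition 2.1 gives $\theta_{k+1}\le\max\{\theta_0,1-\eta\}\,\theta_k$ for all $k$, a contradiction. Hence the decreasing sequence $\theta_k$ tends to zero. The other assertions follow from (2.1) and the continuity of $G_\theta(z)$ in $(\theta,z)$. □

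To apply Condition 2.1, we shift the iterates into the positive orthant, as in [9, 18]. Write $G_{\theta_k}(z^k)=\theta_k(b^k,c^k)$, so that $\|(b^k,c^k)-(b,c)\|\le\beta$, and put

$$\bar x^k=x^k-\tfrac12\theta_kb^k,\qquad \bar y^k=y^k-\tfrac12\theta_kb^k.$$

Let $s^k$ be the value of $s$ at $(\theta_k,z^k)$. Since $\theta_kb^k=x^k+y^k-s^k$, the two shifted vectors equal $\frac12[s^k\pm(x^k-y^k)]$. This and the second block of $G_{\theta_k}$ give

$$(\bar x^k,\bar y^k)>0,\qquad \bar X^k\bar y^k=(\theta_ka)^q,\qquad \bar y^k=(M+\theta_k^pA^p)\bar x^k+d+\theta_kg^k, \tag{3.2}$$

where

$$g^k=c^k+\tfrac12(M-I+\theta_k^pA^p)b^k. \tag{3.3}$$

Both $\{g^k\}$ and the shifts $\{\theta_kb^k/2\}$ are bounded. The main theorem of [18] now follows.

THEOREM 3.2. *Let $M$ be a $P_0$ matrix and let Condition 2.1 hold. In every infinite run of Algorithm 2.1, the sequence $\{z^k\}$ is bounded and hence has an accumulation point, (3.1) holds, and every accumulation point solves the LCP.*

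*Proof.* By Theorem 3.1, only boundedness remains. Put $\hat t=\sup_k\|g^k-c-\frac12Mb\|_\infty$, and take $\theta^*$ from Condition 2.1. By (3.2) and $q\ge1$, the positive pair $(\bar x^k,\bar y^k)$ satisfies (2.2) with $\theta=\theta_k$. Since $\theta_k\le\theta^*$ for all but finitely many $k$, these pairs are bounded, and so is $\{z^k\}$. □

## 4. Local behavior of the algorithm.

The nondegeneracy assumption of [18] is the following.

CONDITION 4.1. *The sequence $\{z^k\}$ has an accumulation point $z^*=(x^*,y^*)$ such that $x^*+y^*>0$ and the principal submatrix $M_{SS}$ is nonsingular, where $S=\{i:x_i^*>0\}$.*

The requirement on $M_{SS}$ is vacuous when $S$ is empty. Theorem 4.1 of [18] assumes $p=2\le q$ and $\beta>2\|a^{q/2}\|+\|(b,c)\|$. The next result includes these parameters. Its proof is the usual perturbed Newton argument (compare [4, 18]).

THEOREM 4.1. *Let $M$ be a $P_0$ matrix, $m:=\min\{p,q\}>1$, and $\beta>\|(b,c)\|$. If an infinite run satisfies Condition 4.1, then $z^k\to z^*$, and there is a constant $C$ such that, for all large $k$,*

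$$\theta_{k+1}=\theta_k^2,\qquad \|z^{k+1}-z^*\|\le C\theta_k^m\|z^k-z^*\|.$$

*In particular, $\{z^k\}$ converges Q-superlinearly.*

*Proof.* By Theorem 3.1, $\theta_k\to0$ and $z^*$ is a solution. Choose a closed ball $B$ centered at $z^*$ on which no $x_i-y_i$ vanishes. On $B$, the map $G_0$ is affine with Jacobian $J_*=J(w^*,0)$, where $w_i^*=1$ for $i\in S$ and $w_i^*=-1$ otherwise. If $J_*(u,v)=0$, then $v=Mu$, $v_S=0$, and $u_i=0$ for $i\notin S$. Hence $M_{SS}u_S=0$ and $u=v=0$, so $J_*$ is nonsingular.

On $B$ we have $s=|x-y|+O(\theta^q)$. Therefore, uniformly for $z\in B$,

$$G_\theta(z)=J_*(z-z^*)+O(\theta^m),\qquad \nabla G_\theta(z)=J_*+O(\theta^m). \tag{4.1}$$

Suppose that $z^k\in B$ and $\theta_k$ is small. Then (2.1) and (4.1) give $z^k-z^*=O(\theta_k)$. The trial point of step 2 satisfies

$$\nabla G_{\theta_k}(z^k)(\hat z-z^*)=[\nabla G_{\theta_k}(z^k)-J_*](z^k-z^*),$$

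and so

$$\|\hat z-z^*\|\le C\theta_k^m\|z^k-z^*\|=O(\theta_k^{m+1}).$$

In particular $\hat z\in B$, and (4.1) gives $G_{\theta_k^2}(\hat z)=O(\theta_k^{m+1}+\theta_k^{2m})=o(\theta_k^2)$. Because $\beta>\|(b,c)\|$, it follows that $\hat z\in\mathcal N(\beta,\theta_k^2)$.

Thus, whenever $z^k\in B$ and $\theta_k$ is below a fixed threshold, step 2 is accepted and $z^{k+1}\in B$. This situation occurs for some $k$, since $z^*$ is an accumulation point. By induction it persists, and the conclusions follow. □

*Remark 4.1.* The statement of [18, Theorem 4.1] displays the quotient $\|x^{k+1}-x^*\|/\|x^k-x^*\|$, whereas its proof estimates the pairs $(x^k,y^k)$, as we do. Section 6 shows that the statement for $x^k$ alone is false in general.

## 5. Special cases.

For $P_*$ matrices, which include the positive semidefinite ones, solvability can replace Condition 2.1. The following is [18, Theorem 5.1]. We keep the idea of comparing the shifted iterates with a solution, but one componentwise bound now covers both parameter ranges.

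THEOREM 5.1. *Let $M$ be a $P_*$ matrix and let the LCP be solvable. Suppose that either*

*(i) $p\le1$, or*

*(ii) $p>1$ and $c_i>\frac12\|(M-I)b\|+\beta(1+\frac12\|M-I\|)$ for all $i$.*

*Then every infinite run of Algorithm 2.1 satisfies the conclusions of Theorem 3.2.*

*Proof.* By Theorem 3.1 and (3.2), it suffices to bound $\bar x^k$ for large $k$. We drop the index $k$. Let $(x^*,y^*)$ be a solution, $u=\bar x-x^*$, and $\nu=\min\{p,1\}$. By (3.2),

$$Mu=\bar y-y^*-\theta^pA^p\bar x-\theta g,\qquad u_i(\bar y_i-y_i^*)\le\bar x_i\bar y_i\le\theta^\nu a_i^q.$$

These relations give the first inequality in

$$\theta^{-\nu}u_i(Mu)_i\le a_i^q-\theta^{p-\nu}a_i^p\bar x_iu_i-\theta^{1-\nu}g_iu_i\le C-\delta\bar x_i. \tag{5.1}$$

We check that the second holds for all large $k$, with constants $C,\delta>0$ independent of $i$ and $k$.

In case (i), the middle expression is a quadratic in $\bar x_i$ with leading coefficient $-a_i^p$ and bounded remaining coefficients, so we may take $\delta=1$.

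In case (ii), $\nu=1$. By (3.3) and $\theta\to0$, there is $\delta>0$ such that, for large $k$,

$$g_i\ge c_i-\beta-\tfrac12\|(M-I)b\|-\tfrac12\beta\|M-I\|-O(\theta^p)\ge\delta.$$

The second inequality in (5.1) then follows from $\bar x_iu_i\ge-(x_i^*)^2/4$ and $g_iu_i\ge\delta\bar x_i-g_ix_i^*$.

Substituting (5.1) into (1.1) yields $0\le nC-\delta e^T\bar x+\tau nC$. Since $\bar x>0$, this is the required bound. □

## 6. An example.

This section justifies Remark 4.1 and is not used in the preceding proofs. Take

$$n=1,\quad M=d=a=1,\quad b=c=0,\quad p=q=2,\quad\beta=3,\quad\varepsilon=0.$$

These parameters satisfy the requirements of [18, Theorem 4.1]. The unique solution $z^*=(0,1)$ is strictly complementary, and $S$ is empty. Represent $z$ by the complex number $\zeta=t+\mathrm ix$, where $t=y-x-1$. All $O(\cdot)$ constants below are absolute.

Suppose that $\theta$ is small and $|\zeta|\le2\theta^2$. Then $G_\theta(z)=O(\theta^2)$, so $z\in\mathcal N(3,\theta)$. The equations of step 2 become

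$$\hat x=\kappa(t-\hat t\,),\qquad \hat t=\theta^2(\hat x-x),\qquad \kappa=\frac12\left(1-\frac{1+t}{\sqrt{(1+t)^2+4\theta^2}}\right)=\theta^2+O(\theta^4).$$

They give first $\hat\zeta=O(\theta^4)$, and then

$$\hat\zeta=\mathrm i\theta^2\zeta+O(\theta^6). \tag{6.1}$$

Start with a small $\theta_0$ and $\zeta_0=\theta_0^2(1+\mathrm i\xi)$, where $\xi\in[-1,1]$. Consider the sequence of approximate Newton steps with $\theta_{k+1}=\theta_k^2$, and put $\omega_k=\zeta_k/(\mathrm i^k\theta_k^2)$. As long as $|\omega_k|\le2$, (6.1) gives $\omega_{k+1}=\omega_k+O(\theta_k^2)$. Since $\sum_{j\ge k}\theta_j^2\le2\theta_k^2$, induction shows that $|\omega_k-\omega_0|\le1/2$ for all $k$, provided that $\theta_0$ is small enough. Hence $0<|\omega_k|<2$. So every step is accepted, and the sequence is an infinite run of Algorithm 2.1 converging to $z^*$.

Moreover, $\omega_k$ converges uniformly in $\xi$ to a continuous function $\omega(\xi)$, with $\omega_k-\omega=O(\theta_k^2)$. The imaginary part of $\omega$ has opposite signs at $\xi=\pm1$, so we can choose $\xi$ with $\omega(\xi)$ real. For this starting point and every even $k$,

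$$|x^k|=\theta_k^2\,|\operatorname{Im}\omega_k|=O(\theta_k^4),\qquad |x^{k+1}|=\theta_k^4\,|\operatorname{Re}\omega_{k+1}|\ge\tfrac12\theta_k^4.$$

Thus $|x^{k+1}-x^*|$ is not $o(|x^k-x^*|)$.

## 7. Final remarks.

While $\theta$ stays away from zero, identity (2.4) confines the neighborhoods to a compact set, on which both line searches make uniform progress. So $\theta_k\to0$ in every infinite run on a $P_0$ LCP. Condition 2.1 and the hypotheses of Theorem 5.1 serve only to keep the iterates bounded as this happens. We have treated linear problems only, and have not revisited the description of the limit points in [18, Theorems 5.2 and 5.3].
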